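# Sequential Projection Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant showed that an online learner for a class $C$ can be composed with a set of $r$ projections so as to learn projective disjunctions, in which the concepts attached to overlapping projections must agree. We remove the agreement condition and learn arbitrary decision lists of $m$ projections with concepts from $C$ at the leaves. If $C$ is learnable with $M$ mistakes then, for every $\varepsilon>0$, these lists are learnable with $(M+2)^{O(m^\varepsilon)}\log r$ mistakes, at a computational cost of $r^{(\log\log r)^{O(1)}}$ per example. Even for constant leaves, earlier methods need time $r^{m^{\Omega(1)}}$ for such a mistake bound. For lists with a bounded number of layers we give an algorithm of cost linear in $r$, and show that its exponent of $M$ is optimal among deterministic composition methods of polynomial cost.

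**Keywords:** computational learning, attribute-efficient learning, mistake bounds, decision lists, projections

## 1. Introduction

A complicated concept is often simple within each of a few contexts. A learner may be able to recognize very many contexts without knowing which ones matter, and we would like the irrelevant ones to cost it few mistakes. The task becomes harder when rules have exceptions. A context may then be simple only after several others, also unknown, have been removed from it.

Valiant (1999), building on the Winnow algorithm of Littlestone (1988), solved this problem for rules without exceptions. Suppose that the positive examples are covered by $m$ out of $r$ contexts, called projections, and that on each of these the target agrees with a member of a class learnable with $M$ mistakes. His Theorem 4.1 gives a learner that makes $O(m(M+\log r))$ mistakes. The resulting classes were studied further by Sloan, Szörényi and Turán (2003). Related guarantees follow from methods for combining specialists (Blum, 1997; Freund et al., 1997; Blum & Lykouris, 2020). These results all rely on a predictor that is good on the whole of a given projection. Valiant also defined the sequential version, in which earlier projections override later ones, and raised the question of its learnability.

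That question has been studied mainly for the decision lists of Rivest (1987), whose leaves are constants. Winnow learns them with $2^{O(m)}\log r$ mistakes. Klivans and Servedio (2006) obtained $2^{\tilde O(m^{1/3})}\log r$ mistakes in time $r^{\tilde O(m^{1/3})}$, and Podolskii and Proskurin (2022) improved the logarithmic factors. Servedio, Tan and Thaler (2012) obtained fewer mistakes at a greater cost in time. These algorithms learn polynomial threshold representations. Since degree $d$ can require weight $2^{\Omega(m/d^2)}$ (Beigel, 1994), that approach cannot guarantee $2^{m^{0.99}}\log r$ mistakes in time $r^{m^{o(1)}}$.

Our main result extends Valiant's composition theorem to all sequential structures and to any learnable class at the leaves. For every $\varepsilon>0$ it gives $(M+2)^{O(m^\varepsilon)}\log r$ mistakes at cost $r^{(\log\log r)^{O(1)}}$. The cost is slightly more than polynomial, but its exponent does not depend on the length of the list. When the leaves are learned by Winnow, the mistake bound remains logarithmic in the number of variables.

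We also determine the effect of exceptions when they are nested to a fixed depth. Each layer of exceptions costs one further factor of $M$. This is achieved at a cost linear in $r$, and no deterministic composition method of polynomial cost has a smaller exponent.

## 2. Concept classes

Concepts and projections are Boolean functions on $X_n=\{0,1\}^n$. Let $C$ be a class of concepts and $R$ a set of $r\ge4$ projections. Logarithms are to base 2.

A *decision list over* $(C,R)$ of length $m$ is a sequence
$$(\rho_1,c_1),\ldots,(\rho_m,c_m),\qquad \rho_i\in R,\quad c_i\in C.$$
The *leaf* of an example $x$ is the least $i$ with $\rho_i(x)=1$, and the value of the list is $c(x)=c_i(x)$ for that $i$. If there is no such $i$ the value is 0. A *projective disjunction* is the special case in which $c(x)=c_i(x)$ whenever $\rho_i(x)=1$, so that the order is immaterial.

We assume that $R$ contains the constant 1 and that $C$ contains the constant 0. In Sections 3 and 4 we also assume that the last projection of the list is 1, which adds at most one to its length. The learner is given an upper bound $m\ge2$ on the length. Repeated projections can be deleted, so we may take $m\le r$. Our upper bounds refer only to the examples presented, and hence hold on any subdomain of $X_n$.

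## 3. Mistake-bounded learning

An online algorithm predicts the label of each example before being told it. All algorithms here are deterministic. For integers $M\ge0$ and $\kappa\ge1$, we say that $A$ is $(M,\kappa)$*-bounded* for $C$ if it makes at most $M+\kappa e$ mistakes on every sequence whose labels differ from those of some member of $C$ in at most $e$ positions. Mistakes are counted against the labels supplied.

Any algorithm with mistake bound $M$ on correctly labelled sequences can be made $(M,M+1)$-bounded. We restart it after every $M+1$ mistakes, and note that each completed run contains a false label. Some algorithms do better. By Theorem 3.1 and Corollary 3.2 of Valiant (1999), Winnow has $M=O(k\log n)$ and $\kappa=O(k)$ for disjunctions or conjunctions of $k$ literals. If the constant 0 has to be added to $C$, a weighted majority vote between $A$ and that constant changes $M+1$ and $\kappa$ by constant factors only (Littlestone & Warmuth, 1994).

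The *cost* of an algorithm is the number of operations it performs per example. An operation is an arithmetic step, an evaluation of a projection, or a prediction or update by a copy of $A$.

A *selector* with $B$ bits of advice is a procedure that is given a string $\alpha\in\{0,1\}^B$ and then reads unlabelled examples. It decides whether to select each example before reading the next. We turn a selector into a learner by the standard rule for combining specialists (Blum, 1997; Freund et al., 1997). The device of running one expert for each advice string is also familiar (cf. Ben-David, Pál, & Shalev-Shwartz, 2009).

**Algorithm S.**

- For each $\alpha\in\{0,1\}^B$ keep a copy of the selector with advice $\alpha$, a copy $A_\alpha$ of $A$, and a weight, initially 1.
- Given $x$, call $\alpha$ *awake* if its selector would select $x$ as its next example. Predict by the weighted majority of the awake $A_\alpha$, with ties resolved as 0.
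- If the prediction is correct, change nothing.
- Otherwise feed $x$ to every selector. For each awake $\alpha$, multiply its weight by $3/2$ if $A_\alpha$ was right and by $1/2$ if it was wrong, and update $A_\alpha$.

**Theorem 3.1.** *Let $A$ be $(M,\kappa)$-bounded for $C$, and fix a decision list over $(C,R)$. Suppose that on every sequence of $T$ examples some advice string selects a set $Z$ of positions, all but $e$ of which have the same leaf, where*
$$|Z|>3B\qquad\text{and}\qquad M+\kappa e\le |Z|/16.$$
*Then Algorithm S makes fewer than $T$ mistakes.*

**Proof:** At a mistake, the awake strings that are wrong have at least as much weight as those that are right. Hence the total weight never exceeds $2^B$. Suppose that $T$ mistakes occur, and apply the hypothesis to the sequence of examples on which they occur. The resulting $A_\alpha$ errs on at most $|Z|/16$ members of $Z$. Its weight is therefore at least
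$$(3/2)^{15|Z|/16}(1/2)^{|Z|/16}\ge2^{|Z|/3}>2^B,$$
a contradiction. □

The advice may depend on the target and on the entire sequence, since Algorithm S tries every string. It remains to find, with little advice, a large set of examples that lies almost entirely in one leaf.

## 4. A sequential projection learning algorithm

Fix an integer $t\ge2$, which will govern the cost, and put
$$H=\left\lceil\frac{\log m}{\log t}\right\rceil,\qquad D=\left\lceil\frac{\log\log 2r}{\log t}\right\rceil,\qquad K=2D+5,\qquad q_0=32t^2\kappa m\lceil\log 2r\rceil .$$
We identify examples with their positions in the sequence. For a set $Z$ of examples, $Z[\rho]$ denotes those that satisfy $\rho$, and $Z[\sigma\rho]$ those that satisfy both $\sigma$ and $\rho$.

A *frame of ratio* $Q$ is a triple $(Z,j,\nu)$, where $\nu$ is a positive integer, $|Z|\ge Q\nu$, and every member of $Z$ satisfies $\rho_j$. Its *obstructions* are the indices $i<j$ with $|Z[\rho_i]|\ge\nu$. If there are none, then fewer than $m\nu$ members of $Z$ lie outside leaf $j$.

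Our selector works in $H$ rounds, each of which divides the number of obstructions by $t$. A round maintains positive weights $w$ on $R$, of total at most 1, and reads its input in blocks. Each block either contains the desired frame or reveals a set of projections that has small weight and contains many obstructions. In the second case the advice names that set, and its weight is raised. The argument is related in spirit to correlation rounding (Barak, Raghavendra, & Steurer, 2011) and to the greedy encodings of Kleitman and Winston (1982). Naming an arbitrary projection at each update would be too expensive. We choose the set so that the length of its name is bounded in terms of the progress it brings.

**Filters.** A round has integer parameters $q\ge q_0$ and $\nu\ge1$. Put
$$a_d=\nu q^d\quad(0\le d\le D),\qquad U=\nu q^{D+1},\qquad \theta=q^{-(D+2)}.$$
The *filter* acts on a stream $Y$ as follows. A projection is *fresh* at an example if fewer than $U$ earlier examples of $Y$ satisfy it. The example is discarded if the fresh projections that it satisfies have total weight at least $\theta$. Each projection is both fresh and satisfied at most $U$ times. Hence, for fixed weights,
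$$\#\text{discarded}\le U/\theta=\nu q^{2D+3}.\tag{1}$$
Given a block $Y_1$, let $Y_{i+1}$ be the result of filtering $Y_i$. Membership in each $Y_i$ can be decided online.

**Greedy orders.** Once a block is complete, and given $h\ge2$, define
$$S=\{\rho\in R:|Y_{h-1}[\rho]|<U\},\qquad N_d(\sigma)=\{\rho\in S:|Y_h[\sigma\rho]|\ge a_d\}\quad(\sigma\in S).$$
For each $d$ we list $S$ as $\sigma_{d,1},\sigma_{d,2},\ldots$ as follows. Write
$$V_{d,p}=\bigcup_{p'<p}N_d(\sigma_{d,p'}).$$
Then $\sigma_{d,p}$ is the unlisted $\sigma$ that maximizes $w(N_d(\sigma)\setminus V_{d,p})$, with ties broken in a fixed way.

**Algorithm P** (one round).

- Set $w(\rho)=1/r$ for all $\rho$. Divide the input into consecutive blocks of $\nu q^{2D+4}$ examples. Before each block read one instruction from the advice.
- On $\mathrm{Stop}(h,d,\sigma,\rho)$, select $Y_h[\sigma\rho]$ from this block and nothing thereafter. The next round uses $a_d$ as its value of $\nu$.
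- On $\mathrm{Update}(h,d,p,p')$, select nothing from this block. When it ends, put
$$F=N_{d-1}(\sigma_{d,p})\setminus V_{d-1,p'},\qquad g=\lfloor\log\max(q,p')\rfloor,$$
and replace each $w(\rho)$ by
$$\left(1-\frac1{2t}+\frac{2^g}{2t}\,\mathbf 1[\rho\in F]\right)w(\rho).$$

Instructions are written in a self-delimiting code that uses $O(\log(z+2))$ bits for an integer $z$. If an instruction is malformed, the algorithm selects nothing further.

**Lemma 4.1.** *Let $(Z,j,\nu)$ be a frame of ratio $q^K$ with obstruction set $J$. There is an advice string of $O(t^2\log r)$ bits with which Algorithm P, reading $Z$, selects a set $Z'$ and passes on a value $\nu'\ge\nu$ such that, for some $j'$, the triple $(Z',j',\nu')$ is a frame of ratio $q$ with at most $|J|/t$ obstructions.*

**Proof:** There are at least $q$ complete blocks. We choose the instructions one block at a time, maintaining the condition $w(R)\le1$.

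Consider a block $Y_1$. By (1) and $q\ge m$ we have $|Y_j|\ge U$, and every member of $Y_j$ satisfies $\rho_j$. Hence there is a least $h\le j$ with $|Y_h[\rho_h]|\ge U$.

Suppose first that $|Y_h[\rho_i]|<a_D$ for all $i<h$. This includes the cases $h=1$ and $J=\emptyset$. Then $(Y_h[\rho_h],h,a_D)$ is a frame of ratio $q$ with no obstructions, and we use $\mathrm{Stop}(h,D,1,\rho_h)$.

Otherwise $h\ge2$, and some $i_0<h$ has $|Y_h[\rho_{i_0}]|\ge a_D$. For every $i<h$ the minimality of $h$ gives
$$|Y_{h-1}[\rho_i]|\le|Y_i[\rho_i]|<U,$$
so that $\rho_i\in S$. Members of $S$ are fresh throughout the filtering of $Y_{h-1}$. Therefore the members of $S$ satisfied by any one example of $Y_h$ have total weight less than $\theta$. For $\sigma\in S$, summing over the fewer than $U$ examples of $Y_h[\sigma]$ gives
$$w(N_d(\sigma))\le\theta U/a_d\le1/q\qquad(0\le d\le D).\tag{2}$$
Also, the weights newly covered at successive steps of a greedy order are nonincreasing and sum to at most 1. Thus for every $\sigma\in S$ and $1\le p\le|S|$,
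$$w(N_d(\sigma)\setminus V_{d,p})\le1/p.\tag{3}$$

Let $p_d$ be the least $p$ such that $N_d(\sigma_{d,p})$ contains some $\rho_i$ with $i<h$. It exists because $\rho_{i_0}\in N_d(\rho_{i_0})$. Each of the numbers $\log 2p_0,\ldots,\log 2p_D$ lies between 1 and $\log 2r\le t^D$. Hence there is a $d$, with $1\le d\le D$, such that
$$\log 2p_d\le t\log 2p_{d-1}.\tag{4}$$
Fix this $d$, put $\sigma=\sigma_{d,p_d}$, and choose $j'<h$ with $\rho_{j'}\in N_d(\sigma)$. Let
$$I=\{i<h:\rho_i\in N_{d-1}(\sigma)\}.$$
Since $a_{d-1}\ge\nu$, $Y_h\subseteq Z$ and $h\le j$, we have $I\subseteq J$.

The triple $(Y_h[\sigma\rho_{j'}],j',a_{d-1})$ is a frame of ratio $q$, and all its obstructions belong to $I$. If $|I|\le|J|/t$ we therefore use $\mathrm{Stop}(h,d-1,\sigma,\rho_{j'})$.

If $|I|>|J|/t$ we use $\mathrm{Update}(h,d,p_d,p_{d-1})$. By the definition of $p_{d-1}$, no $\rho_i$ with $i<h$ belongs to $V_{d-1,p_{d-1}}$. Hence $F$ contains $\rho_i$ for every $i\in I$. By (2) and (3) we have $w(F)\le2^{-g}$, so the total weight remains at most 1.

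To bound the updates, consider
$$\Phi=\sum_{i\in J}\log\frac1{w(\rho_i)}.$$
This is $|J|\log r$ initially and is never negative. An update lowers each term with $i\in I$ by at least $g-\log 2t$. It raises each other term by at most $-\log(1-1/(2t))\le1/t$. Since $q\ge32t^2$ we have $g\ge2\log4t$, and so $\Phi$ falls by at least
$$\frac{|J|}{t}(g-\log 2t)-\frac{|J|}{t}\ \ge\ \frac{|J|\,g}{2t}.$$
Summing over the updates,
$$\sum g\le2t\log r.\tag{5}$$
In particular there are fewer than $q$ updates, so a Stop instruction is reached on a complete block.

Finally we count the advice. In an update we have $h,d\le q$ and $\log q\le g+1$. We also have $\log 2p_{d-1}\le g+2$, and hence $\log2p_d\le t(g+2)$ by (4). The instruction therefore takes $O(tg)$ bits. By (5) all the updates together take $O(t^2\log r)$ bits. The Stop instruction takes $O(\log r)$ more. □

We can now prove the composition theorem.

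**Theorem 4.1.** *Let $A$ be $(M,\kappa)$-bounded for $C$. For every integer $t\ge2$, decision lists of length at most $m$ over $(C,R)$ can be learned at cost $r^{O(Ht^2)}$ with at most*
$$\bigl(M+O(Ht^2\log r)\bigr)\,\bigl(32t^2\kappa m\lceil\log2r\rceil\bigr)^{(2D+5)^H}$$
*mistakes, where $H=\lceil\log m/\log t\rceil$ and $D=\lceil\log\log2r/\log t\rceil$. The implied constants are absolute.*

**Proof:** Connect $H$ rounds of Algorithm P in series, each reading the examples selected by its predecessor. Round $u$ uses $q=q_0^{K^{H-u}}$ and has its own field of advice, of the length given by Lemma 4.1. A Stop instruction is read before any example is selected, so each round knows its value of $\nu$ when its input begins. We obtain a selector with $B=O(Ht^2\log r)$ bits of advice. The first round uses $\nu_0=M+B$.

Let $T=\nu_0q_0^{K^H}$. Any sequence of $T$ examples, together with the last index of the list and $\nu_0$, is a frame of ratio $q_0^{K^H}$ with fewer than $m$ obstructions. Applying Lemma 4.1 $H$ times gives a frame $(Z,j,\nu)$ of ratio $q_0$, with $\nu\ge\nu_0$. It has fewer than $m/t^H\le1$ obstructions, and hence none. The number $e$ of members of $Z$ outside leaf $j$ is thus less than $m\nu$. Consequently
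$$M+\kappa e\le2\kappa m\nu\le|Z|/16,\qquad |Z|\ge32\nu_0>3B.$$
By Theorem 3.1, Algorithm S makes fewer than $T$ mistakes.

A round needs only the counts $|Y_i[\rho]|$ and $|Y_h[\sigma\rho]|$, from which the greedy orders are computed in $r^{O(1)}$ operations. The cost is therefore $2^Br^{O(1)}$. All the numbers involved are rationals of length polynomial in $B$ and $\log T$. □

In the corollaries $0<\varepsilon<1$ is fixed, and the implied constants may depend on it.

**Corollary 4.1.** *If $A$ is $(M,\kappa)$-bounded for $C$, then decision lists of length at most $m$ over $(C,R)$ can be learned with*
$$(2\kappa)^{O(m^\varepsilon)}(M+\log r)$$
*mistakes at cost $r^{O((\log\log r)^{1+8/\varepsilon})}$. In particular, any learner for $C$ with mistake bound $M$ yields the bound $(M+2)^{O(m^\varepsilon)}\log r$.*

**Proof:** Put $\lambda=2\lceil\log\log2r\rceil+5$ and $t=\lceil\lambda^{4/\varepsilon}\rceil$, so that $K\le\lambda$. There are three cases.

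Suppose that $t<m$ and $m^\varepsilon<\log r$. Then $\lambda\le m^{\varepsilon/4}$, and
$$K^H\le\lambda^{1+\log m/\log t}\le m^{\varepsilon/2},\qquad \log q_0=\log\kappa+O(m^{\varepsilon/4}).$$
Also $Ht^2\le m^3$ and $H=O(\lambda)$. Theorem 4.1 gives both claimed bounds.

Suppose that $m\le t$. Let $R'$ consist of the at most $mr^m$ products $\bar\sigma_1\cdots\bar\sigma_{i-1}\sigma_i$ with $i\le m$ and $\sigma_1,\ldots,\sigma_i\in R$. The target is a projective disjunction over $(C,R')$. Valiant's theorem, or Theorem 5.1 below with one layer, gives $O(m(M+m\log r))$ mistakes at cost $r^{O(t)}$.

Suppose finally that $m^\varepsilon\ge\log r$. We adapt the standard online algorithm for decision lists (see Blum, 1998). Each projection has a copy of $A$ and a level, initially 1. We predict with a satisfied projection of lowest level, and update only its copy. When a copy has made $M+1$ mistakes we restart it and increase its level by one.

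By induction on $i$, the level of $\rho_i$ never exceeds $i$. Indeed, while it is at level $i$ all earlier projections of the list have lower levels, so its copy sees only examples with leaf $i$. Since the last projection is always satisfied, no level above $m$ is ever consulted. There are thus at most $rm(M+1)\le2^{m^\varepsilon}m(M+1)$ mistakes, at cost $O(r)$. □

**Corollary 4.2.** *At the cost stated in Corollary 4.1, lists whose leaves are disjunctions of at most $k$ literals can be learned with $(2k)^{O(m^\varepsilon)}\log(rn)$ mistakes, and likewise for conjunctions. Ordinary decision lists of length $m$ on $n$ variables can be learned with $2^{O(m^\varepsilon)}\log n$ mistakes in time $n^{(\log\log n)^{O(1)}}$ per example.*

**Proof:** For the first statement take $A$ to be Winnow. For the second let $R$ consist of the literals and the constant 1. The rule that repeats the previous label is $(1,2)$-bounded for the two constant concepts. □

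**Corollary 4.3.** *If $C$ is learnable with $M$ mistakes, then decision lists over $(C,R)$ can be learned at cost $r^{O((m\log r)^\varepsilon)}$ with a number of mistakes polynomial in $m$, $M$ and $\log r$.*

**Proof:** In Theorem 4.1 take $\kappa=M+1$ and $t=\lceil(m\log2r)^{\varepsilon/2}\rceil$. Then $H,D\le\lceil2/\varepsilon\rceil$. □

## 5. Layered structures

We now consider what can be done at polynomial cost. Say that a list has $d$ *layers* if it can be cut into $d$ consecutive segments with the following property: whenever $\rho_i(x)=1$ and $x$ satisfies no projection in a segment before that of $\rho_i$, we have $c(x)=c_i(x)$. Here the last projection need not be 1. Projective disjunctions are exactly the lists with one layer. For constant leaves, layers correspond to the alternations considered by Dhagat and Hellerstein (1994), Valiant (1999) and Nevo and El-Yaniv (2002).

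The following algorithm is a cascade of Winnow-like stages.

**Algorithm L.**

- For each stage $\ell=1,\ldots,d$ and each $\rho\in R$, keep a copy of $A$ and a weight, initially $1/r$.
- An example is *claimed* by the first stage in which the projections it satisfies have total weight at least 1. Predict by the weighted majority of their copies in that stage. The example *passes* all earlier stages. If no stage claims it, it passes them all and the prediction is 0.
- Update only on mistakes. In every stage passed, double the weights of the satisfied projections. In the claiming stage, halve the weights of the copies that voted wrongly, and update all the copies that voted.

**Theorem 5.1.** *Let $A$ be $(M,\kappa)$-bounded for $C$, and put $P=M+1+\log r$. On a list whose layers have sizes $m_1,\ldots,m_d$, Algorithm L has cost $O(dr)$ and makes fewer than*
$$5^d\left(1+\frac P\kappa\left(\prod_{\ell=1}^d(1+\kappa m_\ell)-1\right)\right)$$
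*mistakes.*

**Proof:** Fix a finite sequence of examples. Let $G_\ell$ count the mistakes that pass stages $1,\ldots,\ell$, so that $G_0$ counts all the mistakes. The total weight of stage $\ell$ starts at 1. It grows by less than 1 at each mistake that passes the stage, and falls by at least $1/4$ at each mistake that the stage claims. Hence $G_{\ell-1}-G_\ell\le4(1+G_\ell)$, and so
$$G_0+1\le5^d(G_d+1).\tag{6}$$

Let $E_\ell$ count those of the $G_\ell$ mistakes that satisfy a projection in one of the first $\ell$ layers. Then $E_0=0$. Also $E_d=G_d$, since an unclaimed mistake is a positive example.

Let $\rho_i$ belong to layer $\ell$. Its copy in stage $\ell$ receives at most $E_{\ell-1}$ labels that differ from $c_i$, so its weight is halved at most $M+\kappa E_{\ell-1}$ times. That weight starts at $1/r$ and stays below 2, so it is doubled at most $P+\kappa E_{\ell-1}$ times. Every mistake that satisfies $\rho_i$ and passes stage $\ell$ doubles it. Therefore
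$$E_\ell\le E_{\ell-1}+m_\ell(P+\kappa E_{\ell-1}).$$
Equivalently, $P+\kappa E_\ell\le(1+\kappa m_\ell)(P+\kappa E_{\ell-1})$. Iterating this and substituting in (6) gives the bound. □

For $d=1$ this is Valiant's bound $O(m(M+\log r))$. For fixed $m$, and any learner with mistake bound $M\ge1$, it is $O(M^{d-1}(M+\log r))$. We show next that the exponent $d$ is necessary.

A *composition method* is a deterministic learner that is given $R$, $m$, $M$ and the number of layers, and has access to $C$ only through calls to $A$. A call submits a labelled history and a new example, and returns the prediction of $A$. We restrict only the number of calls, and take that limit to be enforced whatever answers and labels are received. The algorithms of Theorems 4.1 and 5.1 are composition methods.

**Theorem 5.2.** *Let $d\ge2$ and $s,a\ge1$ be integers, and put*
$$b=a\bigl(sd(d+1)+d+1\bigr),\qquad m=1+b+\cdots+b^{d-1}.$$
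*Let $q>m$ be a power of 2, and put $M=\lceil q^{1+1/a}\rceil+m$. There is a set $R$ with $q^d\le r\le q^{d(d+1)}$ that has the following property. For every composition method that makes at most $r^s$ calls per example, there are a class $C$, a learner $A$ for $C$ with mistake bound $M$, and a $d$-layer list of length at most $m$ over $(C,R)$ on which the method makes*
$$q^d\ge(M/2)^{da/(a+1)}$$
*mistakes.*

**Proof:** Take $n=d\log q$, identify $X_n$ with $\mathbb F_q^d$, and let $R$ consist of the nonempty affine subspaces. Every point is such a subspace, and every such subspace is defined by $d$ affine equations. This gives the bounds on $r$. Put $M_0=M-m$.

Let $A_0$ predict 1 exactly on the points labelled 1 in its history. Run the method with $A_0$, presenting each point once and giving it the label opposite to the method's prediction. This defines a function $f$ and produces $q^d$ mistakes. There are at most $q^dr^s\le q^{b/a-1}$ calls. We shall construct a legitimate instance on which all these calls receive the same answers.

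Form a random tree of subspaces with root $\mathbb F_q^d$. Each node of dimension at least 2 has $b$ children, chosen independently and uniformly among its affine hyperplanes. The tree has $m$ nodes. For a node $v$, let $c_v$ equal $f$ on the points of $v$ that lie in none of its children, and 0 elsewhere. Let $C$ consist of these functions and 0.

List the pairs $(v,c_v)$ in order of increasing dimension. If $x$ lies in $v$ and in no node of smaller dimension, then $c_v(x)=f(x)$. Hence the list has $d$ layers and computes $f$.

Define $A$ as follows. If its history contains more than $M_0$ distinct positive points and is consistent with some $c_v$, it predicts by the first such $c_v$. Otherwise it behaves as $A_0$. On a target in $C$ it makes at most $M_0+1$ mistakes while behaving as $A_0$, since each of them reveals a new positive point. Each later mistake eliminates some $c_v$ other than the target. Its mistake bound is therefore $M_0+m=M$.

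Fix one of the recorded calls, and let $W$ be the set of positive points in its history. The answers of $A$ and $A_0$ can differ only if $|W|>M_0$ and some node contains $W$ while all its children miss $W$. Such a node has dimension at least 2, because $M_0\ge q$.

Condition on a node that contains $W$. A random affine hyperplane of that node contains a given point with probability $1/q$, and two given distinct points with probability at most $1/q^2$. The size of its intersection with $W$ thus has mean $|W|/q$ and variance at most $|W|/q$. By Chebyshev's inequality, it misses $W$ with probability at most $q/|W|\le q^{-1/a}$.

Taking a union bound over nodes and calls, the probability that any answer differs is at most
$$q^{b/a-1}\cdot m\,q^{-b/a}=m/q<1.$$
For some tree, therefore, the run with $A$ is identical to the run with $A_0$. The final inequality in the statement follows from $M\le2q^{1+1/a}$. □

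Fixing $d$, $s$ and a large $a$, and letting $q$ grow, shows that no composition method of polynomial cost improves the exponent of $M$ in Theorem 5.1. Since $d$ is arbitrary, no such method has a mistake bound of the form $\phi(m)\,\mathrm{poly}(M,\log r)$, for any function $\phi$.

Alternatively, fix $d$ and $a=1$, let $s$ grow, and take $q\le2m$. Then $M=O(m^2)$, $\log r=O(\log m)$ and $s=\Omega(m^{1/(d-1)})$, while at least $m^d$ mistakes are made. Thus a composition method whose mistake bound is polynomial in $m$, $M$ and $\log r$ must have cost $r^{m^{\Omega(1)}}$ on some instances. In particular, $\varepsilon$ cannot be replaced by $o(1)$ in Corollary 4.3.

## 6. Conclusion

Projection learning does not require the concepts on overlapping projections to agree. Conflicts may be resolved by an unknown order of priority, and any online learner for the leaves can still be composed into a learner for the whole structure. At nearly polynomial cost, the mistake bound is logarithmic in the number of projections and subexponential in the length of the list.

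We have not obtained this bound at strictly polynomial cost. The powers of $\log\log r$ in the exponent originate in the $D$ thresholds needed for inequality (4), and it would be of interest to remove them. There is also a gap between the exponent $(2D+5)^H$ of Theorem 4.1 and the exponent, at most logarithmic in $m$, that Theorem 5.2 shows to be necessary. Finally, that lower bound concerns methods that must work with every learner for the leaves. It does not decide whether ordinary decision lists can be learned attribute-efficiently in polynomial time.
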